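\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\defeq}{\triangleq}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wass}{\mathsf{W}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Quadratic Decay, up to a Logarithm, of the Information Rate in the Output Distribution of Indecomposable Finite-State Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual information of a discrete memoryless channel falls at least quadratically with the distance from its maximizers. We study this property for indecomposable finite-state channels, with or without a mixing constraint on the input sequences. We prove that the capacity-achieving output process is unique. Moreover, a stationary input whose output is at total variation distance $d$ from it on $k$ consecutive letters loses at least $\alpha d^2/(k\log(e/d))$ in information rate, where $\alpha>0$ depends only on the channel and the constraint. The alphabets may be infinite, provided that one channel use carries bounded information. In this generality the logarithm cannot be replaced by any function of smaller order. Whether it is needed for finite input alphabets is left open. For such alphabets we also prove decay in Ornstein's distance with every exponent above $2$. For channels such as the run-length limited binary symmetric channel, the capacity-achieving input process is unique and near-quadratic decay holds in each of its marginals. In contrast, there is a two-state channel on which no power of the input distance bounds the loss from below.
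\end{abstract}

%***********************************************************
\section{Background}

Cao and Tomamichel~\cite{CT} gave a complete proof that the mutual information of a discrete memoryless channel decays quadratically away from the capacity-achieving input distributions, a fact used in~\cite{Strassen,PPV}. Cheng and Nakibo\u{g}lu~\cite{CN} obtained explicit constants. The corresponding statement for outputs follows from Pinsker's inequality and Tops\o e's bound $D(q\Vert q^\star)\le C-I$, see~\cite{Topsoe}. It implies that the capacity-achieving output distribution $q^\star$ is unique.

These results rest on the strict concavity of the output entropy. For a channel with memory one optimizes over stationary processes, on which the information rate is affine. Passing to blocks does not help directly. Boundary effects leave even an optimal process a constant short of the block capacity, and a constant bound on a divergence does not determine a one-letter marginal. We show that the decay nevertheless survives.

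Let $\set{X}$ and $\set{Y}$ be standard Borel spaces and let $\set{S}$ be a finite set of states. On input $x$ in state $s$, the channel moves to $s'$ with probability $W(s'|x,s)$ and emits an output with law $W(\cdot|x,s,s')$. The \emph{admissible} input words form nonempty Borel sets $\Omega_n\subseteq\set{X}^n$, and subwords of admissible words are admissible. We assume the following throughout.
\begin{itemize}
\item[(A1)] There is a distribution $\nu$ on $\set{Y}$ with $\sup_{x,s,s'}D(W(\cdot|x,s,s')\Vert\nu)<\infty$.
\item[(A2)] (Indecomposability.) There are $\ell\ge1$ and $\theta_0>0$ such that two independent runs, driven by the same admissible word of length $\ell$ from any two states, end in the same state with probability at least $\theta_0$.
\item[(A3)] (Mixing constraint.) There is $g\ge0$ such that, for any admissible $x$ and $x'$, some word $w$ of length $g$ makes $xwx'$ admissible.
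\end{itemize}
Condition (A1) is automatic if $\set{X}$ or $\set{Y}$ is finite. Every indecomposable channel in the sense of Gallager~\cite[Sec.~4.6]{Gallager} satisfies (A2). Condition (A3) holds for unconstrained inputs and for constraints presented by a primitive graph. Amplitude-limited Gaussian channels with finite intersymbol interference are included by taking a window of inputs as one letter.

Fix an initial state $s_0$. For a distribution $P$ on $\Omega_n$, let $q_P$ be the law of $Y_1^n$, and let $\bar q_{P,k}$ be the average of the laws of its $n-k+1$ windows of length $k$. Define
\begin{equation}
I_n(P)\defeq I(X_1^n;Y_1^n),\qquad C_n\defeq\sup_P I_n(P),\qquad \Delta(P)\defeq C_n-I_n(P),\qquad C\defeq\lim_{n\to\infty}C_n/n .
\end{equation}
We call $\Delta(P)$ the \emph{deficit} of $P$. A \emph{stationary input} is a stationary process $\mu$ whose marginals $\mu_n$ live on $\Omega_n$. It has an information rate $I(\mu)\defeq\lim I_n(\mu_n)/n$ and a stationary output $q^\mu$ with marginals $q^\mu_k$. These objects exist by Lemmas~\ref{lem:coupling} and~\ref{lem:glue}. Logarithms are natural, $\norm{q-q'}\defeq\sup_E\abs{q(E)-q'(E)}$, and
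\begin{equation}
\varphi(d)\defeq\frac{d^2}{\log(e/d)},\qquad \varphi(0)\defeq 0 .
\end{equation}

\begin{theorem}\label{thm:main}
Under (A1)--(A3), there exist a stationary process $q^\star$ on $\set{Y}$ and constants $\alpha,c>0$ such that
\begin{equation}\label{eq:main}
I_n(P)\le nC+c-\alpha\cdot\frac{n-k+1}{k}\cdot\varphi\left(\norm{\bar q_{P,k}-q^\star_k}\right)
\end{equation}
for all $1\le k\le n$ and all $P$ on $\Omega_n$. Consequently, every stationary input satisfies
\begin{equation}\label{eq:stationary}
I(\mu)\le C-\frac{\alpha}{k}\cdot\varphi\left(\norm{q^\mu_k-q^\star_k}\right)\qquad\text{for all }k\ge1 .
\end{equation}
In particular, all stationary inputs with $I(\mu)=C$ have the same output.
\end{theorem}

The factor $1/k$ is needed already for slightly biased bits on a noiseless channel. For $k=1$ and $\delta\le1$, the theorem says that $I(\mu)\ge C-\delta$ forces $\norm{q^\mu_1-q^\star_1}^2=O(\delta\log(e/\delta))$. This cannot be improved under (A1)--(A3). In addition, the input form of the property proved in~\cite{CT} can fail completely.

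\begin{theorem}\label{thm:counter}
\begin{enumerate}
\item Let $h>0$ satisfy $h(\delta)=o(\log(1/\delta))$ as $\delta\to0$. There is a channel satisfying (A1)--(A3), with four outputs, an infinite input alphabet and a nearest-neighbor input constraint, that has the following property. For some $\delta_i\to0$ there are stationary inputs with $I(\mu^{(i)})\ge C-\delta_i$ and $\lVert q^{\mu^{(i)}}_1-q^\star_1\rVert^2\ge\delta_i h(\delta_i)$.
\item There is an unconstrained indecomposable channel with four inputs, two outputs and two states that has a unique capacity-achieving stationary input $\mu^\star$ and the following property. For every integer $r\ge2$, some stationary input has $\norm{\mu_1-\mu^\star_1}=1/r$ and $I(\mu)\ge C-2^{1-r}$.
\end{enumerate}
\end{theorem}

We do not know whether the logarithm can be removed when $\set{X}$ is finite. The input form does hold, up to the logarithm, for two standard families.

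\begin{corollary}\label{cor:input}
Let $\set{X}$ be finite and assume (A3). Suppose that either
\begin{enumerate}
\item the channel is memoryless and its output laws are linearly independent, or
\item $\set{X}\subset\mathbb{R}$ and $Y_t=\sum_{i=0}^r h_iX_{t-i}+Z_t$, with white Gaussian noise $Z$ and a polynomial $\sum_i h_iz^i$ that has no zero on the unit circle.
\end{enumerate}
Then exactly one stationary input $\mu^\star$ achieves $C$. For every $k$ there is $\alpha_k>0$ such that $I(\mu)\le C-\alpha_k\varphi(\norm{\mu_k-\mu^\star_k})$ for all stationary inputs $\mu$.
\end{corollary}

Our last result in this section has no window length. Call a measurable $F:\set{Y}^n\to\mathbb{R}$ \emph{Lipschitz} if changing one coordinate changes $F$ by at most $1$. Let $\Wass(q,q')$ be the supremum of $\E_qF-\E_{q'}F$ over such $F$, and let $\bar d(q,q')\defeq\limsup\Wass(q_n,q'_n)/n$ for stationary processes. For finite $\set{Y}$ this is Ornstein's distance.

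\begin{theorem}\label{thm:dbar}
Assume (A1)--(A3) with $\set{X}$ finite. Then $q^\star$ is absolutely regular (weak Bernoulli). For every $\gamma>2$ there is $\alpha_\gamma>0$ such that
\begin{equation}\label{eq:dbar}
\Delta(P)+1\ge\alpha_\gamma\, n\left(\frac{\Wass(q_P,q^\star_n)}{n}\right)^{\gamma}
\qquad\text{and}\qquad
I(\mu)\le C-\alpha_\gamma\,\bar d(q^\mu,q^\star)^\gamma
\end{equation}
for all $n$, all $P$ on $\Omega_n$ and all stationary inputs $\mu$.
\end{theorem}

The closest earlier results for channels with memory concern Markov inputs of a fixed order. Concavity in their parameters was conjectured in~\cite{VKAL}, proved for constrained memoryless channels at high signal-to-noise ratio in~\cite{HM}, and shown to fail in general in~\cite{LH}. We are not aware of a published decay bound that covers all stationary inputs of a general indecomposable channel. Through Fano's inequality, \eqref{eq:main} and~\eqref{eq:dbar} also bound the output statistics of codes with small error probability, a subject studied in~\cite{SV,PV}.

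Our proofs borrow three ideas. The position of a boundary between two phases carries entropy, as in Landau's argument against phase coexistence in one dimension~\cite{LL}. A walk can be split at its maximum, as in the fluctuation theory of Sparre Andersen~\cite{SA}. Reverse hypercontractivity converts a small probability into a bound on an expected logarithm, as in the converses of Liu, van Handel and Verd\'u~\cite{LHV}.

%***********************************************************
\section{A proof via change points}\label{sec:proof}

Suppose that two nearly optimal inputs of length $N$ give an output statistic the means $m+\varepsilon$ and $m-\varepsilon$. A sender who switches from the first to the second can convey the switching time as extra information, and this must limit $\varepsilon$. We proceed in four steps.
\begin{enumerate}
\item Cutting or joining input words costs a bounded amount of information.
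\item Some nearly optimal inputs can be reweighted at a cost of at most the relative entropy. For them, outputs that reveal the switching time count even when they are rare.
\item The receiver adds Gaussian noise of variance $H$ to the statistic and guesses that the switch occurred at the maximum of the partial sums. The guess is exactly right with probability at least of order $\varepsilon^2/H$. Taking $H\approx\log N$ makes the channel noise harmless. There are about $N$ switching times, so $N\varepsilon^2/H$ is bounded.
\item A doubling argument extends the bound to all inputs.
\end{enumerate}
Below, $c$ and $\theta\in(0,1)$ depend only on the channel and the constraint. The value of $c$ may change from line to line.

\begin{lemma}\label{lem:coupling}
Consider two runs from arbitrary states, driven by admissible words of equal length that agree after their first $g$ letters. They can be coupled so that their outputs $Y,Y'$ agree after a time $\tau$ with $\Pr(\tau>t)\le c\theta^t$. If the words, the initial states and further variables $U,V$ are drawn jointly before the runs begin, then $\abs{I(U;V,Y)-I(U;V,Y')}\le c$.
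\end{lemma}
\begin{proof}
Let the runs be independent up to the first time $\tau\ge g$ at which their states agree, or until the words end. Let them coincide afterwards. The tail bound follows from (A2). Given $U$, $V$, $Y$, the words and both state paths, the outputs $Y'_1,\dots,Y'_\tau$ are independent. By (A1), their joint law has divergence at most $c\tau$ from $\nu^{\otimes\tau}$. Hence
\[
I(U;V,Y')\le I(U;V,Y)+H(\tau)+I(U;Y'_1,\dots,Y'_\tau|V,Y,\tau)\le I(U;V,Y)+H(\tau)+c\,\E\tau .
\]
The last two terms are bounded, and the argument is symmetric.
\end{proof}

In particular, a run started in the remote past has a limiting law that does not depend on the initial state. This defines $q^\mu$, and it shows that $\bar q_{\mu_n,k}\to q^\mu_k$ in total variation.

For admissible $x,x'$, let $x*x'$ be an admissible word obtained from $xx'$ by changing at most the first $g$ letters of $x'$. Such a word exists by (A3), and we make no change if $xx'$ is admissible. Let $P*P'$ be the law of $X*X'$ for independent $X\sim P$ and $X'\sim P'$.

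We join only finitely supported laws. This suffices: by quantizing the output and applying Carath\'eodory's theorem, any law on a set can be replaced by a finitely supported law on that set, with arbitrarily small loss in $I_n$ and no change in the mean of a given bounded function.

\begin{lemma}\label{lem:glue}
The limits $C$ and $I(\mu)$ exist, $\abs{C_n-nC}\le c$, and $\Delta(P*P')\le\Delta(P)+\Delta(P')+c$. If $P_1,\dots,P_r$ are the marginals of $P$ on a partition into $r$ intervals, then
\begin{equation}\label{eq:cut}
\textstyle\sum_j\Delta(P_j)\le\Delta(P)+cr .
\end{equation}
If $\set{X}$ is finite, some stationary input $\mu^\star$ has $\Delta(\mu^\star_n)\le c$ for all $n$.
\end{lemma}
\begin{proof}
Let $X,X'$ be jointly distributed words of lengths $a,b$, and let $Y,Y'$ be their outputs in separate runs from $s_0$. Lemma~\ref{lem:coupling}, with $V$ the first $a$ outputs, gives
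\begin{equation}\label{eq:join}
\abs{I_{a+b}(\text{law of }X*X')-I(X,X';Y,Y')}\le c .
\end{equation}
Also $I(X,X';Y,Y')\le I(X;Y)+I(X';Y')$, with equality for independent words. The $C_n$ are finite by (A1). Thus $\abs{C_{a+b}-C_a-C_b}\le c$, and $I_n(\mu_n)+c$ is subadditive. All claims but the last follow.

For finite $\set{X}$, take an optimal law on $\Omega_n$ and average its windows of length $k$. Apply~\eqref{eq:cut} at each of the $k$ offsets. Since $\Delta$ is convex, the average has deficit at most $c(n+2k)/(n-k+1)$. A diagonal limit as $n\to\infty$ gives the marginals of $\mu^\star$.
\end{proof}

If $P=\sum_t\pi_tP_t$ and $T\sim\pi$ is the index, then $I(X;Y)=I(T;Y)+I(X;Y|T)$. Therefore
\begin{equation}\label{eq:mix}
I(T;Y)\le\textstyle\sum_t\pi_t\Delta(P_t)\le\Delta(P)+H(T).
\end{equation}

We turn to Step 2). Call a finitely supported law $P$ on $\Omega_n$ \emph{$K$-robust} if $\Delta(\rho)\le K+D(\rho\Vert P)$ for every $\rho\ll P$.

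\begin{lemma}\label{lem:robust}
\begin{enumerate}
\item A set that supports a law of deficit less than $K$ supports a $K$-robust law.
\item If $P$ is $K$-robust and $P'$ is $K'$-robust, then $P*P'$ is $(K+K'+c)$-robust, and the marginal of $P$ on an interval is $(K+c)$-robust.
\item Let $P_t$ be finitely many $K$-robust laws on $\Omega_n$. Let $\psi_t$ be positive functions on $\set{Y}^n$, bounded away from zero, with $\sum_t\psi_t\le1$. Then
\begin{equation}\label{eq:packing}
\sum_t\E_{X\sim P_t}\exp\big(\E[\log\psi_t(Y)\,|\,X]\big)\le e^K .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For 1), pass to a finite subset that still supports such a law, and let $P$ maximize $I_n$ on it. By the Kuhn--Tucker conditions, the output law of each word in the support of $P$ has divergence $I_n(P)$ from $q_P$. For $\rho\ll P$ this gives $I_n(\rho)=I_n(P)-D(q_\rho\Vert q_P)\ge I_n(P)-D(\rho\Vert P)$.

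For 2), note that a reweighting of the image of a law lifts to a reweighting of the law itself with the same divergence. The claim on marginals then follows from~\eqref{eq:cut}. The claim on $P*P'$ follows from~\eqref{eq:join}, the bound $I(X,X';Y,Y')\ge I(X;Y)+I(X';Y'|X)$, and the chain rule for divergence.

For 3), put $u_t(x)\defeq\E[\log\psi_t(Y)|x]$, $z_t\defeq\E_{P_t}e^{u_t}$ and $z\defeq\sum_tz_t$. Mix the laws $\rho_t\defeq P_te^{u_t}/z_t$ with weights $\pi_t\defeq z_t/z$. Gibbs' inequality, \eqref{eq:mix} and robustness give
\[
\textstyle\sum_t\pi_t(\E_{\rho_t}u_t-\log\pi_t)\le I(T;Y)\le K+\sum_t\pi_t(\E_{\rho_t}u_t-\log z_t),
\]
which says that $\log z\le K$.
\end{proof}

For Step 3), fix $k$ and a measurable $f:\set{Y}^k\to[0,1]$. No constant will depend on $k$ or $f$. Divide time into \emph{cells} of $k$ letters. For a word $x$ of $N$ cells, let $v=v(Y)\in[0,1]^N$ list the values of $f$ on the output cells, and put
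\[
\bar v(x)\defeq\E[v|x],\qquad G(x)\defeq\textstyle\sum_{i=1}^N\bar v_i(x).
\]
In the setting of Lemma~\ref{lem:coupling}, the means of $f$ on the $r$-th cell of the two runs differ by at most $c\theta^r$. In particular,
\begin{equation}\label{eq:Gadd}
\abs{G(x*x')-G(x)-G(x')}\le c .
\end{equation}
Let $Z$ denote a standard Gaussian vector, and write $\Gamma_H(z,E)\defeq\Pr(z+\sqrt H Z\in E)$.

\begin{lemma}\label{lem:noise}
There is a constant $\sigma$ with the following property. For every nonempty open convex $E\subseteq\mathbb{R}^N$, every $H\ge1$, every word $x$ of $N$ cells and every $z\in\mathbb{R}^N$,
\begin{equation}\label{eq:noise}
\E[\log\Gamma_H(v,E)\,|\,x]\ge\kappa\cdot\left(\log\Gamma_{H'}(z,E)-\tfrac12\norm{\bar v(x)-z}_2^2\right),
\end{equation}
where $H'\defeq H+\sigma^2$ and $\kappa\defeq1+(\sigma^2+1)/H$.
\end{lemma}
\begin{proof}
Firstly, we show that every convex $\Phi:\mathbb{R}^N\to[0,\infty)$ satisfies
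\begin{equation}\label{eq:convex}
\E[\Phi(v)|x]\le\E\,\Phi(\bar v+\sigma Z).
\end{equation}
Let $\set{F}_i$ be generated by the states and outputs in the first $i$ cells, and let it be trivial for $i\le0$. Then $v-\bar v=\sum_{r\ge0}d^{(r)}$, where $d^{(r)}_j\defeq\E[v_j|\set{F}_{j-r}]-\E[v_j|\set{F}_{j-r-1}]$. By Lemma~\ref{lem:coupling}, $|d^{(r)}_j|\le a_r\defeq c\theta^r$. With $a\defeq\sum_ra_r$, convexity gives
\[
\E\,\Phi(v)\le\sum_r\frac{a_r}{a}\,\E\,\Phi\big(\bar v+a\,d^{(r)}/a_r\big).
\]
For each $r$, the coordinates of $d^{(r)}/a_r$ are martingale differences in $[-1,1]$. Replacing them by independent uniform signs, from the last to the first, can only increase the expectation. The identity $\sgn Z_j=\sqrt{\pi/2}\,\E[Z_j|\sgn Z_j]$ and Jensen's inequality then yield~\eqref{eq:convex} with $\sigma\defeq a\sqrt{\pi/2}$.

Secondly, $\Phi\defeq-\log\Gamma_H(\cdot,E)$ is convex, because a convolution of log-concave functions is log-concave~\cite{Prekopa}. We use the following case of Borell's reverse hypercontractive inequality~\cite{Borell}: if $Z'=\varrho Z+\sqrt{1-\varrho^2}Z''$ with independent standard Gaussian vectors $Z,Z''$, then every Borel set $B$ satisfies
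\[
\E\log\Pr(Z'\in B|Z)\ge(1-\varrho^2)^{-1}\log\Pr(Z'\in B).
\]
Take $\varrho^2=\sigma^2/H'$. Together with~\eqref{eq:convex}, this bounds the left side of~\eqref{eq:noise} from below by $(H'/H)\log\Gamma_{H'}(\bar v,E)$.

Finally, H\"older's inequality with exponent $H'+1$ on the Gaussian likelihood ratio gives
\[
\Gamma_{H'}(z,E)\le\Gamma_{H'}(\bar v,E)^{H'/(H'+1)}\exp\left(\tfrac12\norm{\bar v-z}_2^2\right).
\]
Since $\kappa=(H'+1)/H$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:key}
If $P^+$ and $P^-$ are $K$-robust laws on words of $N\ge2$ cells, then
\begin{equation}
\E_{P^+}G-\E_{P^-}G\le c\,e^{2K}\sqrt{N\log(eN)} .
\end{equation}
\end{lemma}
\begin{proof}
Write $\E_{P^\pm}G=N(m\pm\varepsilon)$ with $m\in[0,1]$, and assume $\varepsilon>0$. Let $H\defeq\log(eN)$. Draw $X_1,X_2\sim P^+$ and $X_3,X_4\sim P^-$ independently, and put $z^+\defeq(\bar v(X_1),\bar v(X_2))$ and $z^-\defeq(\bar v(X_3),\bar v(X_4))$. For $0\le j\le2N$, let
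\[
\Sigma^\pm_j\defeq\textstyle\sum_{i\le j}\big(z^\pm_i-m+\sqrt{H'}Z^\pm_i\big)
\]
with independent standard Gaussian variables $Z_i^\pm$.

Firstly, we find a time at which $\Sigma^+$ has a good chance of setting a record. For $N\le j\le2N$, let $M_j\defeq\max_{j-N<i\le j}\Sigma^+_i$. The two halves of the walk are identically distributed, so $\E(M_{2N}-M_N)=\E\Sigma^+_N=N\varepsilon$. Moreover, $M_j-M_{j-1}\le(\Sigma^+_j-M_{j-1})_+$. Hence some $j^+\in(N,2N]$ has $\E(\Sigma^+_{j^+}-M_{j^+-1})_+\ge\varepsilon$.

Given everything except $Z^+_{j^+}$, this difference is Gaussian with variance $H'$ and mean at most $1\le\sqrt{H'}$. Such a variable $\xi$ satisfies $\E\xi_+\le2\sqrt{H'}\Pr(\xi>0)$. Therefore
\begin{equation}\label{eq:rec1}
\Pr\left(\Sigma^+_i<\Sigma^+_{j^+}\text{ for all }j^+-N\le i<j^+\right)\ge\frac{\varepsilon}{2\sqrt{H'}} .
\end{equation}
Reversing the order and the signs of the steps of $\Sigma^-$, we likewise find $j^-\in[0,N)$ with
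\begin{equation}\label{eq:rec2}
\Pr\left(\Sigma^-_i<\Sigma^-_{j^-}\text{ for all }j^-<i\le j^-+N\right)\ge\frac{\varepsilon}{2\sqrt{H'}} .
\end{equation}

Secondly, we join the inputs at these two times. For $1\le t<N$, define the word of $N$ cells
\[
X^{(t)}\defeq\big(\text{cells }j^+-t+1,\dots,j^+\text{ of }X_1*X_2\big)*\big(\text{cells }j^-+1,\dots,j^-+N-t\text{ of }X_3*X_4\big).
\]
Its law is $(4K+c)$-robust by Lemma~\ref{lem:robust}. Let $z^{(t)}\in\mathbb{R}^N$ consist of the corresponding entries of $z^+$ and $z^-$. The word $X^{(t)}$ has at most four stretches, each of which agrees with a stretch of some $X_i$ after its first $g$ letters. Lemma~\ref{lem:coupling} thus gives $\lVert\bar v(X^{(t)})-z^{(t)}\rVert_2\le c$.

Thirdly, let $E_t$ be the set of $z\in\mathbb{R}^N$ for which the sums $\sum_{i\le j}(z_i-m)$, $0\le j\le N$, have their unique maximum at $j=t$. These sets are nonempty, open, convex and disjoint. The events in~\eqref{eq:rec1} and~\eqref{eq:rec2} are independent, so
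\[
\E\,\Gamma_{H'}(z^{(t)},E_t)\ge\frac{\varepsilon^2}{4H'} .
\]
Apply~\eqref{eq:packing} to $\psi_t(y)\defeq\Gamma_H(v(y),E_t)$. By~\eqref{eq:noise} and Jensen's inequality,
\[
(N-1)\left(\frac{\varepsilon^2}{4H'}\right)^{\kappa}\le e^{4K+c}.
\]
Our choice of $H$ gives $N^{-1/\kappa}\le N^{\kappa-2}\le e^{\sigma^2+1}/N$. Hence $\varepsilon^2\le c\,e^{4K}H/N$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\abs{\lambda}\le2$, let $\Lambda_N(\lambda)\defeq\sup_P[\lambda\,\E_PG-\Delta(P)]$, where $P$ ranges over laws on words of $N$ cells. By Lemma~\ref{lem:glue} and~\eqref{eq:Gadd}, $\abs{\Lambda_{N+N'}-\Lambda_N-\Lambda_{N'}}\le c_1$ for a constant $c_1$. Hence $\Lambda\defeq\lim\Lambda_N/N$ exists and $\abs{\Lambda_N-N\Lambda}\le c_1$. The function $\Lambda$ is convex, vanishes at $0$, and has slopes in $[0,1]$. Let $m=m(f)$ be a subgradient at $0$. For $\lambda>0$ put
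\[
p_\pm(\lambda)\defeq\Lambda(\pm\lambda)\mp\lambda m\in[0,\lambda],\qquad p\defeq\max\{p_+,p_-\}.
\]
We claim that
\begin{equation}\label{eq:pressure}
p(\lambda)\le c\,\lambda^2\log(e/\lambda)\qquad\text{for }0<\lambda\le1 .
\end{equation}

Suppose first that $p(\lambda)\ge\lambda^2$ and $p(2\lambda)\le8p(\lambda)$. Let $b\defeq2c_1+8$ and $N\defeq\lceil b/p(\lambda)\rceil$, so that $b\le Np(\lambda)\le b+1$. Partition the words of $N$ cells into the sets
\[
A_j\defeq\{x:\ j\le\lambda(G(x)-Nm)<j+1\},\qquad j\in\mathbb{Z}.
\]
Let $\Delta_j\in[0,\infty]$ be the infimum of the deficits of laws on $A_j$. The bound on $\Lambda_N(\pm2\lambda)$ gives
\begin{equation}\label{eq:far}
\Delta_j\ge2\abs{j}-8b-10-c_1 .
\end{equation}
By~\eqref{eq:mix}, $\Delta(P)\ge\sum_jP(A_j)(\Delta_j+\log P(A_j))$. Gibbs' inequality then gives, for each choice of sign,
\begin{equation}\label{eq:levels}
e^{Np_\pm(\lambda)-c_1}\le\sum_je^{\pm j+1-\Delta_j}.
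\end{equation}
The terms with $\pm j<Np_\pm(\lambda)-c_1-3$ add up to less than a quarter of the left side. By~\eqref{eq:far}, so do the terms with $\abs{j}>J$, for a large enough constant $J$. Hence there are a constant $K$ and indices $j_\pm$ with
\[
\Delta_{j_\pm}<K,\qquad \pm j_\pm\ge Np_\pm(\lambda)-c_1-3 .
\]
Then $j_+-j_-\ge b-2c_1-6=2$. By Lemma~\ref{lem:robust}, the sets $A_{j_\pm}$ support $K$-robust laws, and their means of $G$ differ by at least $1/\lambda$. Lemma~\ref{lem:key} yields $\lambda^{-2}\le cN\log(eN)$. Since $N\le(b+1)/p(\lambda)\le(b+1)/\lambda^2$, we obtain~\eqref{eq:pressure} in this case.

In every case we therefore have $p(\lambda)\le\max\{p(2\lambda)/8,\ c\lambda^2\log(e/\lambda)\}$. Inequality~\eqref{eq:pressure} is trivial on $(1/2,1]$, and it follows on $(0,1]$ by induction over dyadic intervals.

Now let $P$ be any law on $\Omega_n$. Group its $n-k+1$ windows by their starting point modulo $k$. Each nonempty group fills an interval with some number $N$ of cells. The marginal there has deficit at most $\Delta(P)+c$. Restarting the channel at the beginning of the interval changes the expected sum of $f$ by at most $c$. Use $\Lambda_N\le N\Lambda+c_1$ and sum over the groups. For $0<\lambda\le1$ this gives
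\begin{equation}\label{eq:legendre}
\lambda\cdot\abs{\E_{\bar q_{P,k}}f-m(f)}\le\frac{k\,(\Delta(P)+c)}{n-k+1}+c\,\lambda^2\log(e/\lambda).
\end{equation}

Apply this to laws of deficit at most $1$, letting $n\to\infty$ and then $\lambda\to0$. The bound is uniform in $f$, so $\bar q_{P,k}$ converges in total variation to a distribution $q^\star_k$ with $\E_{q^\star_k}f=m(f)$. Limits of window averages are consistent and shift-invariant. They therefore define a stationary process $q^\star$.

Taking the supremum over $f$ turns the left side of~\eqref{eq:legendre} into $\lambda d$, where $d\defeq\norm{\bar q_{P,k}-q^\star_k}$. If $d>0$, choose $\lambda\defeq d/(B\log(e/d))$ with $B\ge1$. Then $\lambda\log(e/\lambda)\le d\,(2+\log B)/B$, so the last term is at most $\lambda d/2$ for a large enough constant $B$. This proves~\eqref{eq:main}. Taking $P=\mu_n$, dividing by $n$ and letting $n\to\infty$ gives~\eqref{eq:stationary}.
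\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:input}]
Both families satisfy (A1) and (A2), with the last $r$ inputs as the state in case 2). Take $\mu^\star$ from Lemma~\ref{lem:glue}; its output is $q^\star$. In case 1), the map $\mu_k\mapsto q^\mu_k$ is a tensor power of an injective linear map on a finite-dimensional space. Hence $\norm{\mu_k-\mu^\star_k}\le c_k\norm{q^\mu_k-q^\star_k}$.

In case 2), the noiseless signal takes finitely many values, and distinct translates of a Gaussian density are linearly independent. So the same bound holds for the marginals of the noiseless signal. The inverse filter is summable. Truncating it and rounding to $\set{X}$ recovers each input letter from a window of the signal of fixed length. Hence $\norm{\mu_k-\mu^\star_k}\le c_k\norm{q^\mu_{k'}-q^\star_{k'}}$ for some $k'$.

In both cases the corollary follows from~\eqref{eq:stationary}.
\end{proof}

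%***********************************************************
\section{Two counterexamples}

In the first example, the bias of a noisy output responds weakly to the past inputs at every time scale. The amplitudes of the responses add up in the mean, while only their squares add up in the information.

\begin{proof}[Proof of Theorem~\ref{thm:counter}, part 1)]
Let $b_j\ge0$ with $\sum_{j\ge1}b_j^2\le1/100$. A letter is either a break symbol $\diamond$ or a sequence $x=(w_0,w_1,\dots)$ of signs, read as a current bit followed by its past. Define
\[
u(x)\defeq\sum_{j\ge1}b_j2^{-j}\sgn(w_1+\dots+w_{4^j-1}),
\]
so that $u^2\le1/300$. The channel is memoryless. On input $x$ it outputs $(w_0,\zeta)$, where $\zeta$ is a sign with mean $u(x)$. On input $\diamond$ it outputs two independent uniform signs. The constraint applies to two consecutive letters other than $\diamond$: the earlier one must be the later one with $w_0$ deleted. Conditions (A1)--(A3) hold with $g=1$.

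We first show that $C\le\log2$. Consider a reference output law whose first components are independent uniform signs. Given them, let $\zeta_t$ have mean $\hat u_t$, the value of $u$ on the earlier first components padded with $+1$'s.

Fix an admissible word, and expand the divergence of its output from the reference law by the chain rule. The first component contributes $\log2$ at each letter other than $\diamond$, and nothing at $\diamond$. The second contributes at most $2\,\E(u_t-\hat u_t)^2$, where $u_t$ is the true mean. At $\diamond$ this is less than $0.01$. At the $r$-th letter of a maximal run without $\diamond$, we have $\abs{u_t-\hat u_t}\le2\sum_{j:4^j>r}b_j2^{-j}$. So the second components of a whole run contribute at most
\[
8\sum_{i,j}b_ib_j2^{-i-j}4^{\min\{i,j\}}=8\sum_{i,j}b_ib_j2^{-\abs{i-j}}\le24\sum_jb_j^2\le0.24 .
\]
Each $\diamond$ removes $\log2$ and creates at most one new run. The divergence is thus at most $n\log2+0.24$ for every word, and so is $C_n$.

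Now send no breaks, and let the bits be independent with mean $\varepsilon\ge0$. The information rate is at least their entropy, which is at least $\log2-\varepsilon^2$. The case $\varepsilon=0$ shows that $C=\log2$ and that $\zeta$ has mean zero under $q^\star$.

The mean of the majority of $2l+1$ such bits has derivative $(2l+1)\binom{2l}{l}4^{-l}(1-\varepsilon^2)^l$ in $\varepsilon$. Hence the $j$-th sign in $u$ has nonnegative mean, and this mean is at least $a\varepsilon2^j$ when $\varepsilon2^j\le1$. Here $a>0$ is absolute. For $\varepsilon=2^{-2J}$ we obtain
\[
\norm{q^\mu_1-q^\star_1}\ge\tfrac12\E\zeta\ge\tfrac12\,a\,\varepsilon\textstyle\sum_{j\le2J}b_j .
\]
Take integers $J_i\ge1$ with $J_{i+1}\ge2J_i$. Let $b_j\defeq2^{-i}/(10\sqrt{J_i})$ for $J_i<j\le2J_i$, and $b_j\defeq0$ otherwise. With $\delta_i\defeq2^{-4J_i}$ and $\varepsilon=\sqrt{\delta_i}$, the squared distance is at least $\delta_i\,a^24^{-i}J_i/400$. This exceeds $\delta_ih(\delta_i)$ if each $J_i$ is chosen large enough.
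\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}, part 2)]
The input is $(w,u)\in\{0,1\}^2$, and the state is hot or cold. The output is $w$, unless $u=1$ and the state is hot, in which case it is a fair bit. After $u=1$ the state is hot. After $u=0$, a cold state stays cold and a hot state becomes cold with probability $1/2$. This channel is indecomposable.

The information rate is at most $(1-\eta)\log2$, where $\eta$ is the frequency with which $u=1$ meets a hot state. If a stationary input has $\Pr(u=1)>0$, then two ones occur at some fixed distance with positive probability, and so $\eta>0$. Hence $C=\log2$, and the only optimal stationary input has $u\equiv0$ and independent fair bits $w$.

Keep these bits, and let $u$ have one $1$ in every $r$ positions, with a uniform random phase. The one-letter marginal moves by $1/r$. The output is still uniform. It can differ from $w$ only where $u=1$, and it does so with probability at most $2^{-r}$. With $h_2$ the binary entropy, the loss in rate is at most $h_2(2^{-r})/r\le2^{1-r}$.
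\end{proof}

%***********************************************************
\section{A dimension-free version}

Let $\set{X}$ be finite and take $\mu^\star$ from Lemma~\ref{lem:glue}. Its output is $q^\star$. Let $b(h)$ be the total variation distance between the law of $(Y_{\le0},Y_{>h})$ under $q^\star$ and the product of its two marginals. Absolute regularity means that $b(h)\to0$. We prepare the proof of Theorem~\ref{thm:dbar} with two more change-point arguments.

\begin{lemma}\label{lem:mixing}
We have $b(h)\to0$. Moreover, if $P$ is a law on $\Omega_n$, the event $E$ depends only on $Y_{h+1}^n$, and $M\ge2$ is an integer, then
\begin{equation}\label{eq:contig}
q_P(E)\le M\,q^\star_n(E)+\frac{\Delta(P)+c}{\log M}+c\theta^h .
\end{equation}
\end{lemma}
\begin{proof}
For~\eqref{eq:contig}, choose $T$ uniformly from $\{1,\dots,M\}$. Use the input $(\mu^\star_{(T-1)n}*P)*\mu^\star_{(M-T)n}$, omitting empty words. By~\eqref{eq:mix}, $I(T;Y)\le\Delta(P)+c$. Guess that $T$ is the first block of length $n$ in which $E$ occurs. By Lemma~\ref{lem:coupling}, this is right with probability at least $q_P(E)-Mq^\star_n(E)-c\theta^h$. Fano's inequality gives~\eqref{eq:contig}.

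Next, suppose that an event $A$ in the future tail $\sigma$-field of $q^\star$ has probability in $(0,1)$. Given the whole input $X$ and the run up to time $t$, the probability of $A$ can depend on the run only through its current state. By Lemma~\ref{lem:coupling}, it does not depend on that state either. Letting $t\to\infty$ shows that $A$ is almost surely determined by $X$. Let $\mu^+$ and $\mu^-$ be $\mu^\star$ conditioned on $A$ and on its complement. By~\eqref{eq:mix}, their marginals on all intervals have deficits bounded by some $K<\infty$.

Given $M$ and $h$, choose $0=t_0<\dots<t_M$ and events $E_j$ that approximate $A$ and depend only on the outputs in $(t_{j-1}+h,t_j]$. For uniform $T$, join the marginal of $\mu^+$ on $(0,t_T]$ to that of $\mu^-$ on $(t_T,t_M]$. If $h$ is large and the approximations are close enough, then with probability at least $1/2$ exactly $E_1,\dots,E_T$ occur. Fano's inequality and~\eqref{eq:mix} give $\frac12\log M\le2K+c$, which fails for large $M$. So the future tail is trivial.

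For adjacent intervals $B,B'$, Lemmas~\ref{lem:coupling} and~\ref{lem:glue} give
\[
I(Y_B;Y_{B'})=I(X;Y_B)+I(X;Y_{B'})-I(X;Y_{B\cup B'})+I(Y_B;Y_{B'}|X)\le c+\log\abs{\set{S}} .
\]
The rest is a classical argument, cf.~\cite{Bradley}. We have $I(Y_{\le0};Y_{>0})<\infty$, so the law of $Y_{>0}$ given $Y_{\le0}$ almost surely has a density with respect to its unconditional law. By reverse martingale convergence and tail triviality, the conditional expectation of this density given $Y_{>h}$ tends to $1$ in $L^1$. Bounded convergence gives $b(h)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dbar}]
Let $\beta\defeq1-1/\gamma>1/2$ and $R_n\defeq An^\beta$, where $A\ge1$ is chosen at the end. Constants may now depend on $\gamma$, but not on $A$. We prove by induction on $n$ that
\begin{equation}\label{eq:induct}
\Wass(q_P,q^\star_n)\le R_n\,(1+\Delta(P))\qquad\text{for all }P\text{ on }\Omega_n .
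\end{equation}
Assume this for all lengths below $n$.

Firstly, we show that every law $P$ on $\Omega_r$ with $r\le n$ satisfies
\begin{equation}\label{eq:sublinear}
\Wass(q_P,q^\star_r)\le c\,R_r\,(1+\Delta(P))^{1/\gamma}.
\end{equation}
Let $m\defeq\lceil\Delta(P)\rceil+2$. If $m>r$, this follows from $\Wass\le r$. Otherwise, split the word into $m$ intervals of length at most $2r/m$. Let $P_j$ be the law of the $j$-th input block given the earlier outputs. The chain rule and Lemmas~\ref{lem:coupling} and~\ref{lem:glue} give $\sum_j\E\Delta(P_j)\le\Delta(P)+cm$. The conditional law of the $j$-th output block is within $c$ of $q_{P_j}$ in $\Wass$.

Following Marton~\cite{Marton}, replace the output blocks by independent samples from $q^\star$, from the last to the first. By~\eqref{eq:induct}, the total cost in $\Wass$ is at most $cmA(r/m)^\beta$. The same bound holds with $\mu^\star_r$ in place of $P$, and its output is within $c$ of $q^\star_r$. The triangle inequality gives~\eqref{eq:sublinear}.

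In particular, \eqref{eq:induct} holds at length $n$ whenever $\Delta(P)$ exceeds a suitable constant $K$. We take $K\ge\sup_r\Delta(\mu^\star_r)$ and assume $\Delta(P)\le K$ from now on.

Secondly, let $F$ be Lipschitz on $\set{Y}^r$ with mean zero under $q^\star_r$. Suppose that the event $\E[F|X]>u$ has probability $p>0$ under $P$. By~\eqref{eq:mix}, conditioning on it gives a law of deficit at most $(K+\log2)/p$. For $u>0$, \eqref{eq:sublinear} then yields $p\le c(R_r/u)^\gamma$, and the same holds for $-F$. Given $X$, reveal the states and outputs one step at a time. The martingale differences of $F$ are bounded by Lemma~\ref{lem:coupling}, so the conditional variance of $F$ is at most $cr\le cR_r^2$. Since $\gamma>2$,
\begin{equation}\label{eq:second}
\E_{q_P}F^2\le c_2R_r^2\qquad\text{and}\qquad\E_{q^\star_r}F^2\le c_2R_r^2
\end{equation}
for a constant $c_2$. The second bound follows from the case $P=\mu^\star_r$ and the coupling.

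Thirdly, let $r=n$, and split $\{1,\dots,n\}$ into $m\le n$ intervals of length at most $2n/m$. Obtain $F'$ from $F$ by freezing the first $h$ coordinates of every interval, so that $\abs{F-F'}\le mh$. Under $q^\star$, the remaining blocks are within $m\,b(h)$ in total variation of being independent. For independent blocks, the Efron--Stein inequality and~\eqref{eq:second} bound the variance of $F'$ by $c\,m^{1-2\beta}R_n^2$. Hence, for some number $a$, the event $E\defeq\{\abs{F'-a}>R_n/8\}$ satisfies
\[
q^\star_n(E)\le c\,m^{1-2\beta}+m\,b(h).
\]
Let $\eta\defeq1/(32c_2)$. Choose $M$ in~\eqref{eq:contig}, then $m$, and then $h$ so large that $q^\star_n(E)\le\eta$ and $q_P(E)\le\eta$. These choices do not depend on $n$, $A$, $P$ or $F$.

Let $n_0\ge m$ satisfy $n_0^\beta\ge8mh$, and let $n\ge n_0$. For independent $Y\sim q_P$ and $Y'\sim q^\star_n$, we have $\abs{F(Y)-F(Y')}\le R_n/2$ outside an event of probability at most $2\eta$. By~\eqref{eq:second} and the Cauchy--Schwarz inequality,
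\[
\abs{\E F(Y)-\E F(Y')}\le R_n/2+2\sqrt{2\eta c_2}\,R_n=R_n .
\]
This completes the induction step for $n\ge n_0$. The choice $A\defeq n_0$ makes~\eqref{eq:induct} trivial for $n<n_0$.

Thus~\eqref{eq:sublinear} holds for all $r$, which is the first inequality in~\eqref{eq:dbar}. The second follows by taking $P=\mu_n$, since $\Wass(q_{\mu_n},q^\mu_n)\le c$.
\end{proof}

%***********************************************************
\section{Channel with linear input constraints}

As in~\cite{CT}, one may also impose finitely many constraints on averages, such as a bound on the average power. Let $\set{A}$ be a finite set of functions $a:\set{X}\to\mathbb{R}$. Call a stationary input \emph{feasible} if $\E\,a(X_1)\ge0$ for all $a\in\set{A}$, and let $C_\set{A}$ be the supremum of $I(\mu)$ over feasible inputs.

\begin{theorem}
Assume (A1)--(A3) with $\set{X}$ finite, and suppose that some stationary input satisfies all constraints in $\set{A}$ strictly. Then there exist a stationary process $q^\set{A}$ and $\alpha>0$ such that
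\begin{equation}
I(\mu)\le C_\set{A}-\frac{\alpha}{k}\cdot\varphi\left(\norm{q^\mu_k-q^\set{A}_k}\right)
\end{equation}
for all feasible $\mu$ and all $k\ge1$.
\end{theorem}
\begin{proof}
The rate $I(\mu)$ is a limit of concave functions and is therefore concave. Lagrange duality gives a nonnegative combination $a^\star$ of the functions in $\set{A}$ such that $C_\set{A}=\sup_\mu[I(\mu)+\E\,a^\star(X_1)]$, where the supremum runs over all stationary inputs. Repeat Section~\ref{sec:proof} with $I_n(P)+\E_P\sum_ta^\star(X_t)$ in place of $I_n(P)$. The added term enters in three places.
\begin{enumerate}
\item It is additive under cutting, and it changes by at most $2g\max\abs{a^\star}$ under joining. So Lemma~\ref{lem:glue} and part 2) of Lemma~\ref{lem:robust} persist.
\item It is linear in $P$, so~\eqref{eq:mix} is unchanged.
\item It is added to the divergence in the Kuhn--Tucker conditions. Reweighting an optimal law $P$ to $\rho$ still loses exactly $D(q_\rho\Vert q_P)$, so part 1) of Lemma~\ref{lem:robust} persists.
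\end{enumerate}
The remaining arguments use the objective only through these statements. By the last claim of Lemma~\ref{lem:glue}, the new value of $C$ is $C_\set{A}$. Thus~\eqref{eq:stationary} holds with $C_\set{A}$ on the right and $I(\mu)+\E\,a^\star(X_1)$ on the left. The added expectation is nonnegative for feasible $\mu$.
\end{proof}

%***********************************************************
\begin{thebibliography}{99}
\bibitem{CT} M.~X. Cao and M.~Tomamichel, ``Comments on `Channel coding rate in the finite blocklength regime': On the quadratic decaying property of the information rate function,'' arXiv:2208.12945.
\bibitem{Strassen} V.~Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. Third Prague Conf. Inf. Theory}, 1962.
\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
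\bibitem{CN} H.-C. Cheng and B.~Nakibo\u{g}lu, ``The mutual information in the vicinity of capacity-achieving input distributions,'' arXiv:2304.14219.
\bibitem{Topsoe} F.~Tops\o e, ``An information theoretical identity and a problem involving capacity,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, 1967.
\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{VKAL} P.~O. Vontobel, A.~Kav\v{c}i\'c, D.~M. Arnold, and H.-A. Loeliger, ``A generalization of the Blahut--Arimoto algorithm to finite-state channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{HM} G.~Han and B.~Marcus, ``Concavity of mutual information rate for input-restricted finite-state memoryless channels at high SNR,'' arXiv:1007.4604.
\bibitem{LH} Y.~Li and G.~Han, ``Concavity of mutual information rate of finite-state channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013.
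\bibitem{SV} S.~Shamai and S.~Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{PV} Y.~Polyanskiy and S.~Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{LL} L.~D. Landau and E.~M. Lifshitz, \emph{Statistical Physics, Part 1}, 3rd~ed. Pergamon, 1980.
\bibitem{SA} E.~Sparre Andersen, ``On the fluctuations of sums of random variables,'' \emph{Math. Scand.}, vol.~1, 1953.
\bibitem{LHV} J.~Liu, R.~van Handel, and S.~Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol.~2, 2019.
\bibitem{Prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\bibitem{Borell} C.~Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol.~180, 1982.
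\bibitem{Bradley} R.~C. Bradley, ``Basic properties of strong mixing conditions. A survey and some open questions,'' \emph{Probab. Surveys}, vol.~2, 2005.
\bibitem{Marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.
\end{thebibliography}

\end{document}
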